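# 2-convexity characterizes the convergence of the auxiliary principle technique for strongly monotone variational inequalities on intrinsically bounded, simply connected prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a simply connected, uniformly prox-regular subset of a Hilbert space, of finite intrinsic diameter. We prove that the projection method with small steps converges for every Lipschitz strongly monotone operator if and only if $K$ is 2-convex. For a smooth domain, this means that the two smallest principal curvatures of the boundary have a nonnegative sum. The same characterization holds for the implicit method with set-valued maximal strongly monotone operators that are defined and bounded on $K$. In the 2-convex case no inequality between the operator and the curvature is needed, although there may be several solutions. The iterates converge in norm from every starting point in $K$, and the best residual after $N$ steps is $O(N^{-1/2})$, independently of the dimension. Prox-regular subsets of the plane or of minimal surfaces, and smooth compact mean convex domains in $\mathbb R^3$, are 2-convex.

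**Keywords** Regularized nonconvex variational inequalities · Prox-regularity · 2-convexity · Auxiliary principle technique · Filling area · Periodic orbits

**Mathematics Subject Classification** 47J20 · 47J25 · 49J40 · 49Q15 · 65K15

## 1 Introduction

The auxiliary principle technique of Glowinski et al. [7] replaces a variational inequality by a sequence of simpler ones. Its basic instances are the projection method and its implicit counterpart. On a closed convex set, with a small step, they solve every problem whose operator $T$ is Lipschitz and strongly monotone. Much work has gone into extending this fact to the uniformly $r$-prox-regular sets of Clarke et al. [6] and Poliquin et al. [14]; see, for example, [1, 4, 12, 13].

Pang et al. [13] asserted that a predictor-corrector method converges on any such set under a partial relaxed monotonicity assumption. Ansari and Balooee [1] found errors in that argument. Their replacement, in finite dimensions, assumes that a solution exists and that $T$ is strongly monotone with a modulus of size $\|T\|/r$. The global convergence theorems known to us for non-gradient operators all need a condition of this kind, in which monotonicity outweighs curvature. Without it, descent arguments apply to gradients [10], and topological arguments give existence on compact sets [2]. Neither determines the nonconvex sets on which the convex convergence theorem remains true.

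In this paper we determine these sets among the simply connected prox-regular sets of finite intrinsic diameter. They are exactly the 2-convex ones (Theorem 4.2). On them we obtain existence, norm convergence and a dimension-free rate, with no compactness and no relation between $T$ and $r$. The operator may be set-valued and may include a convex mixed term, provided it is bounded on the set. On every prox-regular set that is not 2-convex, a single Lipschitz strongly monotone operator produces periodic orbits for all small rational step sizes.

Smooth $p$-convex domains were studied by Sha [15], Wu [19], and Harvey and Lawson [8]. A weak mean convexity for sets of positive reach appears in [9]. The idea that contraction of spanning surfaces forces convergence is due to Smith [16] and to Li and Muldowney [11]; see also [18]. Their theorems concern $C^1$ differential equations in $\mathbb R^d$ and use Pugh's closing lemma. Our maps are nonsmooth and act in discrete time on a Hilbert space, so we estimate filling areas directly.

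Section 2 collects the geometric tools. Section 3 proves convergence. Section 4 gives examples, proves the converse and returns to the earlier algorithms.

## 2 Preliminaries and basic facts

Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed set. We write $d_K$ for the distance function, $P_K$ for the metric projection and $N_K$ for the proximal normal cone.

**Definition 2.1** Let $0<r<\infty$. The set $K$ is *uniformly $r$-prox-regular* if
$$\langle \xi,v-w\rangle\le \frac{\|\xi\|}{2r}\|v-w\|^2,\qquad \forall v,w\in K,\ \xi\in N_K(w).$$

We assume this throughout. Adding two such inequalities gives
$$\langle \xi-\xi',w-w'\rangle\ge-\frac{\|\xi\|+\|\xi'\|}{2r}\|w-w'\|^2,\qquad \xi\in N_K(w),\ \xi'\in N_K(w').\tag{2.1}$$

**Lemma 2.1** [6, 14]

(a) *For $s<r$, the map $P_K$ is single-valued and $\frac r{r-s}$-Lipschitz on $\{d_K\le s\}$.*

(b) *If $w\in K$, $\alpha<\frac12$ and $\langle\xi,v-w\rangle\le\alpha\|v-w\|^2$ for all $v\in K$, then $P_K(w+\xi)=w$. In particular, this holds if $\xi\in N_K(w)$ and $\|\xi\|<r$.*

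Paths are Lipschitz, and $|\eta|$ denotes the length of a path $\eta$. We call $K$ *intrinsically bounded*, with bound $D$, if any two of its points are joined in $K$ by a path of length at most $D$. By projecting short chords, one sees that this holds when $K$ is compact and connected.

Recall that Lipschitz maps from open subsets of $\mathbb R^2$ into $\mathcal H$ are differentiable almost everywhere.

**Definition 2.2** A *normal pair* consists of Lipschitz maps $x:U\to K$ and $\xi:U\to\mathcal H$, with $U\subset\mathbb R^2$ open and $\xi(s)\in N_K(x(s))$ for all $s$. Where both are differentiable and $Dx$ has rank two, put
$$\operatorname{div}_x\xi=\langle D\xi\, v_1,Dx\, v_1\rangle+\langle D\xi\, v_2,Dx\, v_2\rangle,$$
with $v_1,v_2$ chosen so that $Dx\,v_1,Dx\,v_2$ are orthonormal. The *defect* $\kappa(K)$ is the least $\kappa\ge0$ such that every normal pair satisfies $\operatorname{div}_x\xi\ge-\kappa\|\xi\|$ at almost all such points. The set $K$ is *2-convex* if $\kappa(K)=0$.

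Thus $K$ is 2-convex when pushing a surface in $K$ along outward normals never decreases its area to first order. By (2.1), always $\kappa(K)\le2/r$. Example 4.1 shows that the definition agrees with the usual one for smooth domains.

For linear maps $X,W:\mathbb R^2\to\mathcal H$, put
$$J(X)=\|Xe_1\wedge Xe_2\|,\qquad [W,X]=\langle We_1,Xe_2\rangle-\langle We_2,Xe_1\rangle.$$
A change of basis multiplies $J(X)$ and $|[W,X]|$ by the same factor. Hence, if $\|Wv\|\le a\|Xv\|$ and $\|Zv\|\le b\|Xv\|$ for all $v$, then
$$J(W)\le a^2J(X),\qquad |[W,Z]|\le 2ab\,J(X).\tag{2.2}$$

A Lipschitz map $\sigma$ on a triangle has area $\operatorname{Area}(\sigma)=\int J(D\sigma)$. We use two standard facts. Stokes' formula $\oint\langle w,d\sigma\rangle=\int[Dw,D\sigma]$ holds for Lipschitz maps. Area is lower semicontinuous under uniform convergence with bounded Lipschitz constants, since the $2\times2$ minors converge weakly.

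For a Lipschitz 1-cycle $c$ in a subset $S$ of a Hilbert space, define
$$\operatorname{Fill}_S(c)=\inf\Big\{\sum|a_l|\operatorname{Area}(\sigma_l):\ c=\partial\sum a_l\sigma_l\Big\},$$
where the sums are finite, $a_l\in\mathbb R$, and the $\sigma_l$ are Lipschitz singular triangles in $S$. This quantity is subadditive. Subdividing or reparametrizing paths does not change it.

**Lemma 2.2**

(a) *Every loop $c$ in $\mathcal H$ has $\operatorname{Fill}_{\mathcal H}(c)\le|c|^2$. Every loop $c$ in $K$ with $|c|\le r$ has $\operatorname{Fill}_K(c)\le|c|^2$.*

(b) *If $K$ is simply connected, then $\operatorname{Fill}_K(c)<\infty$ for every loop $c$ in $K$.*

*Proof* (a) The cone over $c$ from one of its points has area at most $|c|^2/4$. In the second case it lies in $\{d_K\le r/2\}$, where $P_K$ is 2-Lipschitz.

(b) Approximate a continuous disc in $K$ spanning $c$ by a piecewise affine one, and join the boundary of the latter to $c$ by segments. A fine approximation gives a Lipschitz disc in $\{d_K\le r/2\}$, to which we apply $P_K$. ∎

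The next lemma is a form of Besicovitch's inequality [3].

**Lemma 2.3** *Let $E_0,\dots,E_3\subset\mathcal H$ satisfy $\operatorname{dist}(E_0,E_2)\ge a>0$ and $\operatorname{dist}(E_1,E_3)\ge b>0$. Suppose that a loop $c$ consists of $4N$ consecutive arcs, lying in $E_0,E_1,E_2,E_3,E_0,\dots$ in turn, followed by a path $\eta$. Then $\operatorname{Fill}_{\mathcal H}(c)\ge Nab-a|\eta|$.*

*Proof* The functions $f_1=\min\{a,d_{E_0}\}$ and $f_2=\min\{b,d_{E_1}\}$ are 1-Lipschitz. By Stokes' formula, $\oint_cf_1\,df_2\le\operatorname{Fill}_{\mathcal H}(c)$. Each arc assigned to $E_2$ contributes $ab$ to the integral, and the other arcs contribute zero. The path $\eta$ contributes at least $-a|\eta|$. ∎

## 3 Main results

Let $T=F+B$, where:

- **(A1)** $F:K\to\mathcal H$ is $L$-Lipschitz and $\mu$-strongly monotone, with $0<\mu\le L$;
- **(A2)** $B$ is a set-valued maximal monotone operator on $\mathcal H$, with $K\subset\operatorname{dom}B$;
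- **(A3)** $\sup_K\|F\|+M_B\le M<\infty$, where $M_B=\sup\{\|b\|:b\in B(K)\}$.

Following [1], we seek $u\in K$ and $u^*\in T(u)$ such that
$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2\ge0,\qquad\forall v\in K.\tag{3.1}$$
This is equivalent to $-u^*\in N_K(u)$. We measure accuracy by $\operatorname{res}(u)=\operatorname{dist}(0,T(u)+N_K(u))$.

Given $u\in K$ and $\rho>0$, the auxiliary problem is to find $w\in K$ and $w^*\in F(u)+B(w)$ such that
$$\langle\rho w^*+w-u,v-w\rangle+\frac{\rho\|w^*\|}{2r}\|v-w\|^2\ge0,\qquad\forall v\in K.\tag{3.2}$$
If $\rho M<r$, then (3.2) is equivalent to $w=P_K(u-\rho w^*)$. One implication is Lemma 2.1(b). The other follows from Definition 2.1, since $d_K(u-\rho w^*)\le\rho\|w^*\|$.

**Algorithm 3.1** Choose $u_0\in K$. For $n\ge0$, let $u_{n+1}$ solve (3.2) with $u=u_n$, that is,
$$u_{n+1}=P_K\big(u_n-\rho F(u_n)-\rho b_{n+1}\big),\qquad b_{n+1}\in B(u_{n+1}).$$

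Put $\kappa=\kappa(K)$, $\mu_0=\mu-\kappa M/2$ and $\Lambda=L+M/r$. We assume that
$$\mu_0>0,\qquad 0<\rho\le10^{-6}\mu_0/\Lambda^2.\tag{3.3}$$
If $K$ is 2-convex, then $\mu_0=\mu$, and (3.3) restricts only the step size. We do not optimize numerical constants. Set
$$\varepsilon=\rho\Lambda,\qquad\theta=\rho\mu_0,\qquad\tau=\tfrac12\sqrt\theta,\qquad g=(1-\varepsilon)^{-1}.$$
Then $\varepsilon^2\le10^{-6}\theta$ and $\theta\le\varepsilon\le10^{-6}$. By (A1),
$$\|(I-\rho F)u-(I-\rho F)u'\|^2\le(1-2\rho\mu+\varepsilon^2)\|u-u'\|^2\le\|u-u'\|^2.\tag{3.4}$$

Let $B_\lambda$ be the Yosida approximation of $B$. It is monotone and $\lambda^{-1}$-Lipschitz, and $B_\lambda w\in B(w-\lambda B_\lambda w)$. Moreover, $\|B_\lambda\|\le M_B$ on $K$; see [5].

**Lemma 3.1** *For each $u\in K$, problem (3.2) determines a unique point $w=G(u)$. The map $G$ is $g$-Lipschitz. The map $Y=I-G$ is $(1+\varepsilon)$-Lipschitz and satisfies $\|Y\|\le2\rho M$. The same holds for the maps $G_\lambda$ defined with $B_\lambda$ in place of $B$, and $G_\lambda\to G$ uniformly as $\lambda\downarrow0$.*

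*Proof* Suppose that $z=w+sb+\xi$ and $z'=w'+sb'+\xi'$, where $s\ge0$, $\langle b-b',w-w'\rangle\ge0$, and $\xi,\xi'$ are normals at $w,w'$ of norm at most $\rho M$. Write $e=z-w$, and let $\Delta$ denote differences. By (2.1),
$$\langle\Delta e,\Delta w\rangle\ge-\varepsilon\|\Delta w\|^2.\tag{3.5}$$
Hence $\langle\Delta z,\Delta w\rangle\ge(1-\varepsilon)\|\Delta w\|^2$ and $\|\Delta z\|^2\ge\|\Delta e\|^2+(1-2\varepsilon)\|\Delta w\|^2$. Therefore
$$\|\Delta w\|\le g\|\Delta z\|,\qquad\|\Delta e\|\le\|\Delta z\|.\tag{3.6}$$
Take $z=u-\rho F(u)$ and $s=\rho$, and note that $Y(u)=\rho F(u)+e$. Uniqueness and the stated bounds follow from (3.4), (3.6) and (A3).

For existence, first fix $\lambda$. For $0\le s\le\rho$, let $\Omega_s=\{z:d_K(z)+sM_B\le\rho M\}$. We claim that $w=P_K(z-sB_\lambda w)$ has a solution $w=R_s(z)$ for every $z\in\Omega_s$. This is clear for $s=0$. If it holds for $s$, then $R_s$ is 2-Lipschitz by (3.6). For $h<\lambda/2$ and $z\in\Omega_{s+h}$, the map $w\mapsto R_s(z-hB_\lambda w)$ is then a contraction of $K$. Its fixed point proves the claim for $s+h$. Finitely many steps reach $s=\rho$. Since $u-\rho F(u)\in\Omega_\rho$, the map $G_\lambda$ exists.

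Put $w_\lambda=G_\lambda(u)$ and $b_\lambda=B_\lambda w_\lambda$. Monotonicity of $B$ gives
$$\langle b_\lambda-b_\nu,w_\lambda-w_\nu\rangle\ge\langle b_\lambda-b_\nu,\lambda b_\lambda-\nu b_\nu\rangle\ge-2M^2(\lambda+\nu).$$
With (2.1), this yields $(1-\varepsilon)\|w_\lambda-w_\nu\|^2\le2\rho M^2(\lambda+\nu)$. Thus $w_\lambda$ converges to some $w\in K$, uniformly in $u$. By maximality, any weak cluster point $b$ of $(b_\lambda)$ belongs to $B(w)$. The inequalities
$$\langle u-\rho F(u)-\rho b_\lambda-w_\lambda,v-w_\lambda\rangle\le\tfrac\varepsilon2\|v-w_\lambda\|^2,\qquad v\in K,$$
pass to the limit. Lemma 2.1(b) gives $w=P_K(u-\rho F(u)-\rho b)$. ∎

For a Lipschitz 1-chain $c$ in $K$, define its circulation by $\omega(c)=\int_c\langle Y(x),dx\rangle$. The next proposition shows that $G$ decreases filling area, and that the decrease controls the circulation. It is the only place where the defect is used.

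**Proposition 3.1** *Every loop $c$ in $K$ with $\operatorname{Fill}_K(c)<\infty$ satisfies*
$$\operatorname{Fill}_K(Gc)+\tau|\omega(c)|\le(1-\theta)\operatorname{Fill}_K(c).\tag{3.7}$$

*Proof* It suffices to prove that every Lipschitz triangle $\sigma$ in $K$ satisfies
$$\operatorname{Area}(G\sigma)+\tau|\omega(\partial\sigma)|\le(1-\theta)\operatorname{Area}(\sigma).\tag{3.8}$$
By Lemma 3.1 and lower semicontinuity of area, we may replace $B$ by $B_\lambda$. Then
$$z=\sigma-\rho F(\sigma),\qquad w=G\sigma,\qquad\xi=z-w-\rho B_\lambda w$$
are Lipschitz, and $(w,\xi)$ is a normal pair with $\|\xi\|\le\rho M$. Write $X,Z,W$ for the derivatives of $\sigma,z,w$. We claim that, almost everywhere,
$$J(W)+\tau|[W,Z]|\le J(Z)+(\kappa\rho M+\varepsilon^2+\tau^2)J(W).\tag{3.9}$$

If $J(W)=0$, then $|[W,Z]|\le4J(Z)$ by (2.2) and (3.6). The claim follows because $\tau\le1/4$.

Otherwise, change basis so that $W$ is an isometry. Let $\alpha_1\le\alpha_2$ be the eigenvalues of the symmetric part of $W^*(Z-W)$. By (3.5), $\alpha_1\ge-\varepsilon$. By Definition 2.2 and monotonicity of $B_\lambda$, we have $\alpha_1+\alpha_2\ge-\kappa\rho M$. If $\alpha_1<0$, then
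$$(1+\alpha_1)(1+\alpha_2)\ge(1+\alpha_1)(1-\kappa\rho M-\alpha_1)\ge1-\kappa\rho M-\varepsilon^2.$$
The resulting bound is also true if $\alpha_1\ge0$. Orthogonal projection does not increase area, so
$$J(Z)\ge\det(W^*Z)=(1+\alpha_1)(1+\alpha_2)+\tfrac14[W,Z]^2.$$
Since $\frac14[W,Z]^2\ge\tau|[W,Z]|-\tau^2$, we obtain (3.9).

By (2.2), (3.4) and (3.6),
$$J(Z)\le(1-2\rho\mu+\varepsilon^2)J(X),\qquad J(W)\le(1+3\varepsilon)J(X),\qquad|[W,X-Z]|\le4\varepsilon J(X).$$
Insert these in (3.9), and use $\kappa\rho M\le2\varepsilon$ and $2\rho\mu-\kappa\rho M=2\theta$. This gives
$$J(W)+\tau|[W,X]|\le(1-2\theta+9\varepsilon^2+2\tau^2+4\tau\varepsilon)J(X)\le(1-\theta)J(X).$$
By Stokes' formula, $\omega(\partial\sigma)=-\int[W,X]$. Integration proves (3.8). ∎

Let $\{u_n\}$ be generated by Algorithm 3.1, and put $\ell_n=\|u_{n+1}-u_n\|$. Then $\ell_n\le2\rho M\le2\varepsilon r$ and $\ell_{n+1}\le g\ell_n$. Let $\gamma_n$ be the projection onto $K$ of the segment from $u_n$ to $u_{n+1}$. The segment lies in $\{d_K\le\varepsilon r\}$, so $|\gamma_n|\le g\ell_n$.

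**Proposition 3.2** *Suppose that $K$ is simply connected. Let $i<j$, and let $\eta$ be a path in $K$ from $u_j$ to $u_i$. Put $c=\gamma_i+\dots+\gamma_{j-1}+\eta$ and $y=\max_\eta\|Y\|$. Then*
$$\sum_{n=i}^{j-1}\ell_n^2+\theta\operatorname{Fill}_K(c)\le\frac{3500}{\sqrt\theta}\big(\ell_i^2+|\eta|\,y\big).\tag{3.10}$$

*Proof* Denote the sum by $S$, and take $k=\lceil28/\tau\rceil$. Then $28\le\tau k\le29$ and $k\le58/\sqrt\theta$. Hence $k\varepsilon\le0.058$, and
$$g^{2k+3}\le\tfrac32.\tag{3.11}$$
All filling areas are finite by Lemma 2.2(b). Applying (3.7) to $c,Gc,\dots,G^{k-1}c$ and adding, we get
$$\tau\sum_{m=0}^{k-1}|\omega(G^mc)|+\theta\operatorname{Fill}_K(c)\le\operatorname{Fill}_K(c)-\operatorname{Fill}_K(G^kc)\le\operatorname{Fill}_K(c-G^kc).\tag{3.12}$$

We first estimate the circulations. Let $m<k$. The path $G^m\gamma_n$ joins $u_{n+m}$ to $u_{n+m+1}$ and has length at most $g^{m+1}\ell_n$. Comparing $Y$ along it with $Y(u_{n+m})=u_{n+m}-u_{n+m+1}$ gives
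$$\omega(G^m\gamma_n)\le-\ell_{n+m}^2+\tfrac{1+\varepsilon}2|G^m\gamma_n|^2\le-\ell_{n+m}^2+\tfrac34\ell_n^2.$$
Since $\|Y(G^mx)\|\le g^m\|Y(x)\|$, we also have $\omega(G^m\eta)\le2|\eta|y$. Finally,
$$\sum_{n=i}^{j-1}\ell_{n+m}^2\ge S-\sum_{n=i}^{i+m-1}\ell_n^2\ge S-2k\ell_i^2.$$
Consequently,
$$-\omega(G^mc)\ge\tfrac14S-2k\ell_i^2-2|\eta|y.\tag{3.13}$$

Next we fill $c-G^kc$. For $0\le m<k$, consider the strip
$$\Sigma_m(s,t)=P_K\big((1-t)G^m\eta(s)+tG^{m+1}\eta(s)\big),\qquad0\le t\le1.$$
Its area is at most $g^{2m+3}|\eta|y\le2|\eta|y$, and its boundary is $G^m\eta+\gamma_{i+m}-G^{m+1}\eta-\gamma_{j+m}$. Thus
$$c-G^kc=\sum_{n=i}^{j-1}(\gamma_{n+k}-G^k\gamma_n)+\sum_{m=0}^{k-1}\partial\Sigma_m.$$
The $n$th loop in the first sum has length at most $2g^{k+1}\ell_n\le r$. Lemma 2.2(a) and (3.11) give
$$\operatorname{Fill}_K(c-G^kc)\le6S+2k|\eta|y.\tag{3.14}$$
Combining (3.12)–(3.14) and using $\tau k/4\ge7$, we obtain
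$$S+\theta\operatorname{Fill}_K(c)\le58(k\ell_i^2+|\eta|y)+2k|\eta|y\le60k(\ell_i^2+|\eta|y).$$
This proves (3.10). ∎

Square summability of the steps does not by itself imply convergence. The following lemma shows that the area term in (3.10) supplies what is missing.

**Lemma 3.2** *Let $\{u_n\}$ be a bounded sequence in $\mathcal H$ with $\ell_n=\|u_{n+1}-u_n\|>0$. Let $\Pi_{ij}$ be the closed polygon with vertices $u_i,\dots,u_j$. Suppose that, for some constant $A$,*
$$\sum_{n=i}^{j-1}\ell_n^2+\operatorname{Fill}_{\mathcal H}(\Pi_{ij})\le A\big(\|u_i-u_j\|+\ell_i\big)^2,\qquad\forall i<j.\tag{3.15}$$
*Then $\{u_n\}$ converges strongly.*

*Proof* **Step 1: passage to an injective curve.** Put $h_n=\ell_{n-1}+\ell_n$, with $\ell_{-1}=0$. Enlarge $\mathcal H$ by an orthonormal sequence $\{f_n\}$ orthogonal to $\mathcal H$. Define $\Gamma(n)=u_n+h_nf_n$, and interpolate affinely. The curve $\Gamma$ is bounded and injective. By the *height* of a point we mean its distance from $\mathcal H$.

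For $s<t$, let $\Gamma_{st}$ be the arc $\Gamma|_{[s,t]}$ closed by its chord, and put $w=\|\Gamma(s)-\Gamma(t)\|$. We claim that, in the enlarged space,
$$\operatorname{Fill}(\Gamma_{st})\le A'w^2,\tag{3.16}$$
where $A'$ and the implied constants below depend only on $A$. Let $s\in[i,i+1)$ and $t\in[j,j+1)$. The case $j=i$ is trivial.

If $j=i+1$, the loop is a triangle. Write
$$\Gamma(s)-\Gamma(i+1)=a\big(\Gamma(i)-\Gamma(i+1)\big),\qquad\Gamma(t)-\Gamma(i+1)=b\big(\Gamma(i+2)-\Gamma(i+1)\big).$$
The $f_i$ and $f_{i+2}$ coordinates give $ah_i\le w$ and $bh_{i+2}\le w$. Since $h_{i+1}\le2\max\{h_i,h_{i+2}\}$, one of these two sides has length at most $4w$. The perimeter is at most $10w$, and Lemma 2.2(a) applies.

Let $j\ge i+2$. The components of $\Gamma(s)$ and $\Gamma(t)$ orthogonal to $\mathcal H$ have disjoint supports, so both heights are at most $w$. These heights are at least $\ell_i/2$ and $\ell_j/2$, respectively. Hence $\ell_i,\ell_j\le2w$, and (3.15) gives
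$$\sum_{n=i}^{j}\ell_n^2+\operatorname{Fill}(\Pi_{i,j+1})=O(w^2).$$
In particular, $\sum_{n=i+1}^jh_n^2=O(w^2)$. The loop $\Gamma_{st}$ differs from its projection onto $\mathcal H$ by one quadrilateral for each side, and their squared perimeters sum to $O(w^2)$. The projection differs from $\Pi_{i,j+1}$ by one quadrilateral of perimeter $O(w)$. Lemma 2.2(a) proves (3.16).

**Step 2: arcs with close endpoints are small.** Fix $\bar t>0$, and put
$$m=\sup_{0\le s<t\le\bar t}\frac{\operatorname{diam}\Gamma([s,t])}{\|\Gamma(s)-\Gamma(t)\|}.$$
This is finite, because an injective polygonal arc with finitely many sides is bi-Lipschitz. Suppose that $m\ge16$. Choose $s<t$ for which $d=\operatorname{diam}\Gamma([s,t])\ge mw/2$. Then $w\le d/8$.

There is $t_0\in(s,t)$ with $\|\Gamma(t_0)-\Gamma(s)\|\ge d/2$. Let $t_1<t_0<t_2$ be the nearest times on either side at which this distance equals $d/4$. Take
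$$E_0=\Gamma([s,t_1]),\qquad E_1=\Gamma([t_1,t_2]),\qquad E_2=\Gamma([t_2,t]),$$
and let $E_3$ be the chord. Then $\operatorname{dist}(E_1,E_3)\ge d/8$. Every subarc from $E_0$ to $E_2$ has diameter at least $d/4$, so $\operatorname{dist}(E_0,E_2)\ge d/(4m)$. Lemma 2.3 and (3.16) give
$$\frac{d^2}{32m}\le A'w^2\le\frac{4A'd^2}{m^2}.$$
Thus $m\le m_0:=\max\{16,128A'\}$ for every $\bar t$.

**Step 3: convergence.** If $\{u_n\}$ is not Cauchy, we can divide $\Gamma$ into infinitely many consecutive arcs, each of diameter at least some $\delta>0$. By Step 2, nonadjacent arcs are at least $a=\delta/m_0$ apart. Let $E_p$ be the union of the arcs with index congruent to $p$ modulo 4. Apply Lemma 2.3 and (3.16) to the first $4N$ arcs, closed by their chord. We obtain
$$Na^2-a\operatorname{diam}\Gamma\le A'(\operatorname{diam}\Gamma)^2$$
for every $N$, which is impossible. ∎

**Theorem 3.1** *Let $K$ be uniformly $r$-prox-regular, simply connected and intrinsically bounded with bound $D$. Assume (A1)–(A3) and (3.3). Then problem (3.1) has a solution, and for every $u_0\in K$ Algorithm 3.1 converges strongly to a solution. Moreover,*
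$$\sum_{n=0}^\infty\|u_{n+1}-u_n\|^2\le14000\,MD\sqrt{\rho/\mu_0}.\tag{3.17}$$
*For the largest step allowed by (3.3), there is an absolute constant $C$ such that*
$$\min_{1\le n\le N}\operatorname{res}(u_n)^2\le\frac{CMD\,(L+M/r)^3}{\mu_0^2\,N}.\tag{3.18}$$

*Proof* In (3.10), take $i=0$ and $|\eta|\le D$. Since $y\le2\rho M$ and $\ell_0^2\le2\rho MD$, we obtain (3.17). The algorithm gives
$$\frac{u_n-u_{n+1}}\rho+F(u_{n+1})-F(u_n)\in T(u_{n+1})+N_K(u_{n+1}).$$
Hence $\operatorname{res}(u_{n+1})\le2\ell_n/\rho$, and (3.18) follows.

If some $\ell_n$ vanishes, the sequence is eventually constant. Otherwise, for $i<j$, choose a path $\eta$ from $u_j$ to $u_i$ with
$$|\eta|\le\max\{2,D/r\}\,\|u_i-u_j\|.$$
The projected chord will do if $\|u_i-u_j\|\le r$, and a path of length at most $D$ will do otherwise. By Lemma 3.1, $y\le\ell_i+2|\eta|$. Replacing each path in $c$ by its chord and using Lemma 2.2(a), we get
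$$\operatorname{Fill}_{\mathcal H}(\Pi_{ij})\le\operatorname{Fill}_K(c)+9\sum_{n=i}^{j-1}\ell_n^2+4|\eta|^2.$$
Thus (3.10) implies (3.15). By Lemma 3.2, $u_n\to u\in K$. Continuity gives $G(u)=u$, and (3.2) with $w=u$ is (3.1). ∎

**Corollary 3.1** *Let $K$ be uniformly prox-regular, 2-convex, simply connected and intrinsically bounded. Let $T$ be maximal monotone and strongly monotone, with $K\subset\operatorname{dom}T$ and $T(K)$ bounded. Then, for all small $\rho>0$ and all $u_0\in K$, the implicit scheme*
$$u_{n+1}=P_K(u_n-\rho u_{n+1}^*),\qquad u_{n+1}^*\in T(u_{n+1}),\tag{3.19}$$
*defines a unique sequence $\{u_n\}$, which converges strongly to a solution of (3.1).*

*Proof* Let $\mu$ be a modulus of strong monotonicity of $T$. Take $F=\mu I$ and $B=T-\mu I$. The operator $B$ is monotone, and it is maximal because $B+(\mu+1)I$ is onto. With $\rho'=\rho/(1+\rho\mu)$, we have
$$u-\rho(\mu w+b)-w=(1+\rho\mu)\,(u-\rho'\mu u-\rho'b-w).$$
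By Lemma 2.1(b), for small $\rho$ the scheme (3.19) is Algorithm 3.1 with step $\rho'$. ∎

**Corollary 3.2** *Let $K$ be as in Corollary 3.1, with intrinsic bound $D>0$. Assume (A2) and (A3), and let $F$ be $L$-Lipschitz and merely monotone. For $0<\delta\le M$, a point with $\operatorname{res}(u)\le\delta$ is found by solving*
$$O\big(1+MD^3(L+M/r+M/D)^3\,\delta^{-4}\big)$$
*auxiliary problems, with an absolute implied constant.*

*Proof* Apply (3.18), with accuracy $\delta/2$, to $F+\frac\delta{2D}(I-u_0)$. The added term has norm at most $\delta/2$ on $K$. ∎

**Remark 3.1** A convex function $\varphi:\mathcal H\to\mathbb R$ that is Lipschitz on bounded sets can be included by adding $\partial\varphi$ to $B$ and enlarging $M$. The limit in Theorem 3.1 then satisfies
$$\langle u^*,v-u\rangle+\frac{\|u^*+\zeta\|}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K,$$
for some $u^*\in T(u)$ and $\zeta\in\partial\varphi(u)$. This is the mixed inequality of [1], with the weight $\|u^*\|$ replaced by $\|u^*+\zeta\|$.

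## 4 Some comments on the admissible sets and on earlier algorithms

Since $\kappa(K)\le2/r$, the condition $\mu_0>0$ holds whenever $\mu>M/r$, which is the kind of restriction used in [1]. On 2-convex sets the restriction disappears. Convex sets are 2-convex because their normal cones are monotone. The next examples give nonconvex ones.

**Example 4.1** Let $K=\{\psi\le0\}$ be uniformly prox-regular, where $\psi$ is $C^2$ and $\nabla\psi\ne0$ on $\{\psi=0\}$. For a normal pair, $D\xi=0$ almost everywhere on $\{\xi=0\}$. Elsewhere $x$ lies on the boundary and $\xi=a\nabla\psi(x)$ with $a>0$. There
$$\operatorname{div}_x\xi=a\big(D^2\psi(q_1,q_1)+D^2\psi(q_2,q_2)\big),$$
where $q_1,q_2$ is an orthonormal basis of the range of $Dx$. Every tangent 2-plane arises from a smooth boundary patch with $\xi=\nabla\psi(x)$. Hence $K$ is 2-convex exactly when $D^2\psi$ has nonnegative trace on all tangent 2-planes. In $\mathbb R^3$ this is mean convexity.

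**Example 4.2** Let $K$ be any uniformly prox-regular subset of a two-dimensional embedded minimal surface $\Sigma\subset\mathbb R^d$. Where $Dx$ has rank two, Definition 2.1 shows that $\xi$ is orthogonal to its range, which is the tangent plane of $\Sigma$. Let $q_1,q_2$ be a local orthonormal tangent frame. The functions $\langle\xi,q_i(x)\rangle$ vanish on the rank-two set, so their derivatives vanish almost everywhere on it. Consequently,
$$\operatorname{div}_x\xi=-\langle\xi,D_{q_1}q_1+D_{q_2}q_2\rangle=0.$$
Thus $K$ is 2-convex. In particular, so is every uniformly prox-regular subset of the plane.

**Example 4.3** Let $\mathcal H_0\neq\{0\}$ be any Hilbert space, and put
$$K=\big\{(t,y)\in\mathbb R\times\mathcal H_0:\ \|y\|^2+\tfrac12(t^2-1)^2\le1\big\}.$$
This dumbbell is nonconvex, contractible and intrinsically bounded. Its defining function has Hessian $\operatorname{diag}(6t^2-2,\,2I)$, and its gradient is bounded away from zero on the boundary. Hence $K$ is uniformly prox-regular and 2-convex. For $T(u)=u-(0,a)$ with $\|a\|$ large, problem (3.1) has at least three solutions: a point of the waist and two nearest points to $(0,a)$. So Theorem 3.1 covers problems for which $G$ is not a contraction in any metric.

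**Example 4.4** Simple connectedness cannot just be omitted. The unit circle is 2-convex by Example 4.2. The strongly monotone operator $T(u_1,u_2)=(u_1-u_2,\,u_1+u_2)$ is nowhere normal to it, so (3.1) has no solution.

We now prove that 2-convexity is necessary. This direction needs neither simple connectedness nor boundedness.

**Theorem 4.1** *Let $K$ be uniformly prox-regular and not 2-convex. Then there are $\rho_1>0$ and a Lipschitz strongly monotone operator $T:\mathcal H\to\mathcal H$ with the following properties. Problem (3.1) has a solution. For every rational $\rho\in(0,\rho_1)$, both the implicit scheme (3.19) and the projection method*
$$u_{n+1}=P_K(u_n-\rho T(u_n))\tag{4.1}$$
*have nonconstant periodic orbits.*

*Proof* Some normal pair $(x,\xi)$ has $\operatorname{div}_x\xi<0$ at some point. After an affine change of parameter, this point is $0$ and $Q=Dx(0)$ is an isometry. Put $p=x(0)$, $\nu=\xi(0)$ and $V=D\xi(0)$. The symmetric part of $Q^*V$ equals $S-\alpha I$, where $\operatorname{tr}S=0$ and $\alpha>0$.

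Add a skew-symmetric matrix to $S$ to obtain a matrix $C$ with $\det C=4\pi^2$. This is possible because $\det S\le0$. Then $C^2=-4\pi^2I$. For rational $\rho\in(0,1)$, the matrix $R_\rho=e^{-\rho C}$ has finite order and no nonzero fixed vector.

Define
$$A=(QC-V)Q^*+\beta(I-QQ^*),\qquad\beta=\frac\alpha2+\frac{\|V\|^2}{2\alpha}.$$
If $h=Qs+h'$ with $Q^*h'=0$, then
$$\langle Ah,h\rangle=\alpha|s|^2-\langle Vs,h'\rangle+\beta\|h'\|^2\ge\tfrac\alpha2\|h\|^2.\tag{4.2}$$

For $s$ near $0$, put
$$T^1_\rho(s)=\frac{x(s)-x(R_\rho s)}\rho-\xi(R_\rho s),\qquad T^2_\rho(s)=T^1_\rho(R_\rho^{-1}s).$$
If $\rho(\|\nu\|+1)<r$ and $s$ is small, Lemma 2.1(b) gives
$$x(R_\rho s)=P_K\big(x(s)-\rho T^1_\rho(s)\big)=P_K\big(x(s)-\rho T^2_\rho(R_\rho s)\big).\tag{4.3}$$
It therefore suffices to find $T$ such that, for each pair $(\rho,l)$ with $l\in\{1,2\}$, the maps $T\circ x$ and $T^l_\rho$ agree on one small nonzero orbit of $R_\rho$.

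Consider
$$E^l_\rho(s)=T^l_\rho(s)+\nu-A(x(s)-p).$$
It vanishes at $0$ and is differentiable there. We have
$$DT^1_\rho(0)=\frac{Q(I-R_\rho)}\rho-VR_\rho\longrightarrow QC-V=AQ\qquad(\rho\downarrow0),$$
and $DT^2_\rho(0)$ has the same limit. Choose $\rho_1\le1/4$ such that $\rho_1(\|\nu\|+1)<r$ and $\|DE^l_\rho(0)\|<\alpha/12$ for $\rho<\rho_1$ and $l=1,2$.

Fix a pair $(\rho,l)$ with $\rho<\rho_1$ rational. Let $O$ be the finite orbit of $e_1$ under $R_\rho$. For $s\in O$, as $\delta\downarrow0$,
$$\frac{x(\delta s)-p}\delta\to Qs,\qquad\frac{E^l_\rho(\delta s)}\delta\to DE^l_\rho(0)s.$$
Hence, for all small $\delta$, the points $x(\delta s)$ are distinct and different from $p$. Moreover, the assignment
$$E(p)=0,\qquad E(x(\delta s))=E^l_\rho(\delta s),\quad s\in O,$$
is $\frac\alpha{12}$-Lipschitz.

Enumerate the countably many pairs $(\rho,l)$, and choose their scales $\delta$ successively. We require that every point $y'$ of a later orbit and every point $y$ of an earlier one satisfy $\|y'-p\|\le\frac12\|y-p\|$. Then
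$$\|E(y)-E(y')\|\le\tfrac\alpha{12}\big(\|y-p\|+\|y'-p\|\big)\le\tfrac\alpha4\|y-y'\|.$$
So $E$ is $\frac\alpha4$-Lipschitz on the union of $\{p\}$ and all these orbits. By the Kirszbraun–Valentine theorem [17], it extends to $\mathcal H$ with the same Lipschitz constant.

Set $T(u)=-\nu+A(u-p)+E(u)$. This operator is Lipschitz, and it is $\frac\alpha4$-strongly monotone by (4.2). Since $-T(p)=\nu\in N_K(p)$, the point $p$ solves (3.1). The periodic orbits are given by (4.3). ∎

**Remark 4.1** For single-valued $T$, each of the three steps of [1, Algorithm 4.2] is (3.2) with $B=0$. That algorithm therefore produces every third iterate of (4.1), and Theorem 3.1 applies to it. Theorem 4.1 applies too, since $R_\rho^3$ has no nonzero fixed vector when $\rho<1/4$. Moreover, an $L$-Lipschitz, $\mu$-strongly monotone operator satisfies
$$\langle T(u)-T(v),z-v\rangle\ge-\frac{L^2}{4\mu}\|z-u\|^2.$$
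Thus the partial relaxed monotonicity used in [13] does not ensure convergence of that algorithm on any prox-regular set that fails to be 2-convex, even when a solution exists.

We can now state the characterization.

**Theorem 4.2** *Let $K$ be a uniformly prox-regular, simply connected and intrinsically bounded subset of a real Hilbert space. The following are equivalent.*

(a) *$K$ is 2-convex.*

(b) *For every Lipschitz strongly monotone $T:\mathcal H\to\mathcal H$, there is $\rho_0>0$ such that (4.1) converges strongly to a solution of (3.1) for all $\rho\in(0,\rho_0)$ and $u_0\in K$.*

(c) *For every set-valued maximal monotone and strongly monotone $T$, with $K\subset\operatorname{dom}T$ and $T(K)$ bounded, there is $\rho_0>0$ such that (3.19) defines a unique sequence converging strongly to a solution of (3.1) for all $\rho\in(0,\rho_0)$ and $u_0\in K$.*

*Proof* Assume (a). Since $K$ is bounded, every Lipschitz operator is bounded on it, and (b) follows from Theorem 3.1 with $B=0$. Statement (c) is Corollary 3.1. If (a) fails, Theorem 4.1 shows that both (b) and (c) fail. ∎
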